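# Dimension Reduction under the Jensen-Bregman LogDet Divergence Has No Computable Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing two covariance matrices with the Jensen-Bregman LogDet Divergence (JBLD) takes time cubic in their size. One would therefore like to replace a dataset by smaller matrices with approximately the same dissimilarities, as the Johnson–Lindenstrauss lemma does for vectors. We show that no computable function bounds the matrix size that this requires. For every computable $f$ and all large $n$, there are $n$ matrices with polylogarithmic condition numbers that cannot be represented in size $f(n)$ by any map, even with distortion $(\log n)^{\beta(n)}$. Here $\beta$ is any prescribed computable function decreasing to zero. In contrast, size $O(\sqrt{\log n})$ suffices at distortion $O(\log n)$. The lower bound also holds for the affine invariant Riemannian metric when the conditioning of the reduced matrices is controlled. We further show that it is undecidable whether a table of dissimilarities comes from JBLD, even up to a constant factor. The proofs combine dimension-free stability inequalities for JBLD with the theorem MIP\* = RE.

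## 1 Introduction

Symmetric Positive Definite (SPD) matrices describe image regions, diffusion tensors and multichannel signals. Searching and clustering such data requires many dissimilarity evaluations. To make these cheaper, Cherian, Sra, Banerjee and Papanikolopoulos [1] proposed the divergence

$$J(X,Y)=\log\left|\frac{X+Y}{2}\right|-\frac12\log|XY|. \tag{1}$$

It is invariant under congruence, and its square root is a metric [2].

JBLD lowers the cost of a comparison from about $4d^3$ operations to about $d^3$. A much larger saving would come from lowering $d$ itself. Any $n$ vectors can be moved to $O(\log n)$ dimensions with little change in their distances [3], and several methods seek a similar reduction for covariances [4, 5]. We ask what any such method can guarantee.

**Definition 1.** *Let $X_1,\dots,X_n\in\mathcal S^d_{++}$ be distinct. A reduction to size $k$ with distortion $\alpha$ is a list $Y_1,\dots,Y_n\in\mathcal S^k_{++}$ such that, for some $\lambda>0$ and all $i,j$,*

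$$\lambda J(X_i,X_j)\le J(Y_i,Y_j)\le\alpha^2\lambda J(X_i,X_j). \tag{2}$$

*The spread of the dataset is the ratio of the largest to the smallest value of $\sqrt{J(X_i,X_j)}$ over $i\ne j$.*

The $Y_i$ may depend on the whole dataset in any way. If $\alpha>1$ and the spread is bounded in terms of $n$, then some size $k(n)$ works for all datasets, whatever their dimension. Indeed, finitely many datasets approximate all the others up to scale. Our main result, Theorem 11, says that this finite quantity eventually exceeds every computable function of $n$, however large the constant $\alpha$ is.

The main difficulty is that JBLD has no scaling symmetry. It is quadratic in the logarithms of the generalized eigenvalues when these are small, and linear when they are large. A reduction is free to use either regime or the range between them. We build a configuration that closes off all three. Chains of nearby points exclude the linear regime, and a pair of anticommuting matrices excludes the quadratic regime. In the intermediate range, the reduced matrices must encode a good strategy for a nonlocal game. A tensor product construction then turns a small obstruction into an arbitrarily large one.

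Section 2 reviews earlier work and the other standard measures. Section 3 proves the inequalities for JBLD. Section 4 uses them to encode the halting problem, and Section 5 derives the main results. Section 6 concludes.

We write $\mathcal S^d_{++}$ for the real $d\times d$ SPD matrices and $|X|$ for the determinant. The operator, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$. Logarithms are natural. A *table* on a finite set is a symmetric nonnegative function of pairs that vanishes on the diagonal. A *JBLD table* has the form $\varphi(u,v)=J(X_u,X_v)$, with matrices of any one size.

## 2 Related Work

The main alternatives to JBLD considered in [1] are the affine invariant Riemannian metric (AIRM), the log-Euclidean metric (LERM) and the symmetrized Kullback–Leibler measure (KLDM):

$$D_R=\|\log(X^{-1/2}YX^{-1/2})\|_F,\qquad D_{le}=\|\log X-\log Y\|_F,\qquad D_{kl}^2=\tfrac12\operatorname{Tr}(X^{-1}Y+Y^{-1}X-2I).$$

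Reductions for these measures are defined by putting their squares in place of $J$ in (2). The following simple upper bounds provide a comparison for our result.

**Proposition 1.** *Fix $\alpha>1$. Every dataset of $n$ matrices has*

*(i) a LERM reduction to size $O(\sqrt{\log n})$ with distortion $\alpha$;*

*(ii) a KLDM reduction to size $n$ with distortion $\alpha$;*

*(iii) a JBLD reduction to size $O(\sqrt{\log n})$ with distortion $O(\log n)$.*

*Proof.* For (i), apply [3] to the logarithms, view the resulting vectors as symmetric matrices, and exponentiate.

For (ii), let $e_i$ be the standard basis of $\mathbb R^n$ and put $y_i=\sum_jD_{kl}(X_i,X_j)e_j$, which is orthogonal to $e_i$. Let $Y_i=te_ie_i^T+(I+ty_iy_i^T)^{-1}$. As $t\to\infty$ we have $Y_i^{-1}=ty_iy_i^T+O(1)$, so $D_{kl}^2(Y_i,Y_j)=t^2D_{kl}^2(X_i,X_j)+O(t)$.

For (iii), embed the metric $\sqrt J$ in a Euclidean space of dimension $O(\log n)$ with distortion $O(\log n)$ [3, 7]. Then use $J(I+tA,I+tB)=t^2\|A-B\|_F^2/8+O(t^3)$. □

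Harandi, Salzmann and Hartley [4] and Davoudi et al. [5] learn reductions of the form $X\mapsto W^TXW$ from data. Worst-case lower bounds have been studied mainly for norms. In $\ell_1$, constant distortion can require polynomial dimension [8], while dimension $\binom n2$ always suffices [9]. Naor, Pisier and Schechtman [10] proved a polynomial lower bound for the nuclear norm.

The closest earlier work is that of Regev and Vidick [11]. They proved an exponential lower bound for the nuclear norm at distortion $1+n^{-c}$, and suggested that nonlocal games might give stronger bounds. We take from them the idea of certifying projections by four-point configurations with a common diagonal. Their estimates concern a norm, and JBLD requires different ones.

Our one deep external ingredient is the theorem MIP\* = RE of Ji, Natarajan, Vidick, Wright and Yuen [6]. Our self-referential machine is also modelled on their arguments. The amplification step uses two familiar devices from Banach space theory: tensorizing an inequality, and averaging over translations as in [12].

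## 3 Properties of the Jensen-Bregman LogDet Divergence

If $e^{u_i}$ are the eigenvalues of $X^{-1}Y$, then $J(X,Y)=\sum_i\log\cosh(u_i/2)$. In particular, $J$ is additive over direct sums. No constant in this section depends on the matrix size.

### 3.1 A Power Series

The Cayley transform $T=(X-I)(X+I)^{-1}$ identifies SPD matrices with symmetric matrices of norm less than one. It sends $X^{-1}$ to $-T$. If $T,S$ are the transforms of $X,Y$, write $\hat J(T,S)=J(X,Y)$. Since $X+Y=2(I-T)^{-1}(I-TS)(I-S)^{-1}$,

$$\hat J(T,S)=\log|I-TS|-\tfrac12\log|I-T^2|-\tfrac12\log|I-S^2|=\sum_{k\ge1}\frac{\epsilon_k(T,S)}{k}, \tag{3}$$

where

$$\epsilon_k(T,S)=\tfrac12\operatorname{Tr}T^{2k}+\tfrac12\operatorname{Tr}S^{2k}-\operatorname{Tr}(TS)^k .$$

Hölder's inequality for Schatten norms [13] gives

$$|\operatorname{Tr}(TS)^k|\le(\operatorname{Tr}T^{2k}\operatorname{Tr}S^{2k})^{1/2}. \tag{4}$$

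Hence $0\le\epsilon_k\le\operatorname{Tr}T^{2k}+\operatorname{Tr}S^{2k}$. For an integer $K\ge1$, define the tail

$$\theta_K(T)=\sum_{k\ge K}\frac{\operatorname{Tr}T^{4k}}{k}.$$

Grouping consecutive terms shows that $\sum_{k\ge2K}\operatorname{Tr}T^{2k}/k\le\theta_K(T)$. Therefore

$$\tfrac12\|T-S\|_F^2\le\hat J(T,S)\le\tfrac12\|T-S\|_F^2+\theta_1(T)+\theta_1(S). \tag{5}$$

### 3.2 Stability of Quadrilaterals

**Lemma 2.** *Let $T,S,S'$ be symmetric with norms less than one, and put*

$$Q=\hat J(T,S)+\hat J(-T,S)+\hat J(T,S')+\hat J(-T,S')-\hat J(T,-T)-\hat J(S,S').$$

*Then $Q\ge0$, and for every $K\ge1$,*

$$\|S+S'\|_F^2\le8Q,\qquad \|S^2-T^2\|_F^2+\|ST-TS\|_F^2\le2Q,\qquad \theta_K(S)\le4Q+2\theta_K(T).$$

*Proof.* By (3), $\hat J(T,-T)=2\sum_{k\text{ odd}}\operatorname{Tr}T^{2k}/k$, and so

$$\mu(S):=\hat J(T,S)+\hat J(-T,S)-\tfrac12\hat J(T,-T)-\tfrac12\hat J(S,-S)=\sum_{k\ge1}\frac{\epsilon_{2k}(T,S)}{k}\ge0.$$

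We have $Q=\mu(S)+\mu(S')+\nu$, where

$$\nu=\tfrac12\hat J(S,-S)+\tfrac12\hat J(S',-S')-\hat J(S,S')=-\frac12\log\frac{|I-SS'|^2}{|I+S^2|\,|I+S'^2|}.$$

Expanding the products verifies that

$$(I-SS')(I+S'^2)^{-1}(I-S'S)+(S+S')(I+S'^2)^{-1}(S+S')=I+S^2.$$

With $Z=(I+S^2)^{-1/2}(S+S')(I+S'^2)^{-1/2}$, this gives

$$\nu=-\tfrac12\log|I-ZZ^T|\ge\tfrac12\|Z\|_F^2\ge\tfrac18\|S+S'\|_F^2. \tag{6}$$

This proves $Q\ge0$ and the first bound. The left side of the second bound equals $2\epsilon_2(T,S)$, which is at most $2Q$. Finally, (4) and $\sqrt{ab}\le a+b/4$ give $\operatorname{Tr}S^{4k}\le4\epsilon_{2k}(T,S)+2\operatorname{Tr}T^{4k}$. Divide by $k$ and sum over $k\ge K$. □

### 3.3 Certifying Linear Relations

Let $A,B$ be symmetric, with eigenvalues $a_i,b_j$ and orthonormal eigenvectors $x_i,y_j$. The weights $\omega_{ij}=\langle x_i,y_j\rangle^2$, familiar from quantum hypothesis testing [14], form a doubly stochastic matrix. For every real function $g$,

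$$\|g(A)-g(B)\|_F^2=\sum_{i,j}\omega_{ij}\,(g(a_i)-g(b_j))^2. \tag{7}$$

**Lemma 3.** $\displaystyle \hat J(T,S)\ge\sum_{k\ge1}\frac{\|T^k-S^k\|_F^2}{2k}.$

*Proof.* Use the notation above for the SPD matrices $X,Y$ with transforms $T,S$. For $s\ge0$, put $Z=(X+Y+sI)^{-1}$ and $z_{ij}=x_i^TZy_j$. Then

$$\operatorname{Tr}Z=\sum_{i,j}z_{ij}\langle x_i,y_j\rangle,\qquad \operatorname{Tr}Z=\operatorname{Tr}Z(X+Y+sI)Z=\sum_{i,j}(a_i+b_j+s)z_{ij}^2.$$

Cauchy–Schwarz gives $\operatorname{Tr}Z\le\sum\omega_{ij}/(a_i+b_j+s)$. Integrate over $0\le s\le s_1$ and let $s_1\to\infty$. The divergent terms cancel, leaving $\log|X+Y|\ge\sum\omega_{ij}\log(a_i+b_j)$. Hence $J(X,Y)\ge\sum\omega_{ij}J(a_i,b_j)$.

For scalars, (3) reads $\hat J(t,t')=\sum_k(t^k-t'^k)^2/(2k)$. Now apply (7). □

**Lemma 4.** *Let $T_i,T_i'$, $1\le i\le r$, be symmetric with norms less than one. Put $\rho=\sum_{i,j}\hat J(T_i,T_j')-\frac r2\sum_i\hat J(T_i,T_i')$. Then for every $K\ge1$,*

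$$\frac12\Big\|\sum_iT_i\Big\|_F^2\le\rho+r\sum_i\Big(K^2\|T_i+T_i'\|_F^2+\theta_K(T_i)+\theta_K(T_i')\Big).$$

*Proof.* Consider the Hilbert space vector $\Psi(T)=(T^k/\sqrt{2k})_{k\text{ odd}}$. Its squared norm is $\hat J(T,-T)/4$. By Lemma 3 and the inequality $\nu\ge0$ in (6),

$$\|\Psi(T)-\Psi(S)\|^2\le\hat J(T,S)\le2\|\Psi(T)\|^2+2\|\Psi(S)\|^2.$$

Put $z=\sum\Psi(T_i)$ and $z'=\sum\Psi(T_i')$. Applying the lower bound to the first sum in $\rho$ and the upper bound to the second gives $\rho\ge-2\langle z,z'\rangle$. Thus

$$\frac12\Big\|\sum_iT_i\Big\|_F^2\le\|z\|^2\le\rho+\|z+z'\|^2\le\rho+r\sum_i\|\Psi(T_i)+\Psi(T_i')\|^2.$$

For odd $k<2K$, use the telescoping bound $\|T^k+T'^k\|_F\le k\|T+T'\|_F$. For $k>2K$, use $\|T^k+T'^k\|_F^2\le2\operatorname{Tr}T^{2k}+2\operatorname{Tr}T'^{2k}$. Summing over $k$ gives the claim. □

### 3.4 Controlling Extreme Eigenvalues

**Lemma 5.** *Let $X_0,\dots,X_R$ be SPD matrices with $X_0=X_R^{-1}$, and let $T$ be the Cayley transform of $X_R$. Put $c=\sum_{i=1}^RJ(X_{i-1},X_i)$ and $K=R\,9^R$. Then*

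$$\theta_K(T)\le2c+J(X_0,X_R)/R.$$

*Proof.* Let $g_l(X,Y)$ be the sum of the $l$ largest log-eigenvalues $u_i$ of $X^{-1}Y$. It equals $2\log\|\wedge^l(Y^{1/2}X^{-1/2})\|$, so it satisfies the triangle inequality. Since

$$G_t(X,Y):=\sum_i(u_i-t)_+=\max_{l\ge0}\,\big(g_l(X,Y)-lt\big),$$

we obtain $G_{2R}(X_0,X_R)\le\sum_iG_2(X_{i-1},X_i)$. Add the same inequality for the reversed chain, and use $(|u|-2)_+\le2\log\cosh(u/2)$. If $e^{h_i}$ are the eigenvalues of $X_R$, the result is $\sum_i(|h_i|-R)_+\le c$. In particular, $\sum_{|h_i|>2R}|h_i|\le2c$.

The eigenvalue $t=\tanh(h/2)$ of $T$ contributes to $\theta_K(T)$ at most

$$-t^{2K}\log(1-t^2)=2t^{2K}\log\cosh(h/2)\le t^{2K}\min\{|h|,\log\cosh h\}.$$

For $|h|\le2R$ we have $t^{2K}\le(1-9^{-R})^{2K}\le1/R$. Since $\sum_i\log\cosh h_i=J(X_0,X_R)$, the claim follows. □

### 3.5 Connections to Other Measures

For a symmetric matrix $H$, put $G(H)=\begin{pmatrix}I&2H\\0&I\end{pmatrix}$ and $X(H)=G(H)G(H)^T$. Part (ii) below is a multiplicative form of the comparisons in [1, Theorems 8 and 9].

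**Lemma 6.** *(i) We have $J(X(H),X(H'))=\log|I+(H-H')^2|$. Moreover, for an absolute constant $\kappa\ge1$,*

$$\int_0^\infty J(X(sH),X(sH'))\,s^{-5/2}\,ds=\kappa\,\|H-H'\|_{3/2}^{3/2}.$$

*(ii) If the eigenvalues of $X,Y$ lie in $[e^{-\Lambda},e^\Lambda]$, then $8J\le D_R^2\le8(1+\Lambda)J$.*

*Proof.* (i) Put $C=H-H'$. Congruence by $G(-(H+H')/2)$ sends the two matrices to $\begin{pmatrix}I+C^2&\pm C\\\pm C&I\end{pmatrix}$. Both have determinant one, and their mean has determinant $|I+C^2|$. Now rescale $s$ separately for each eigenvalue of $C$. The constant is $\kappa=\int_0^\infty\log(1+s^2)s^{-5/2}ds$, which is finite and at least $\int_0^1\frac12s^{-1/2}ds=1$.

(ii) Integrating $t/(1+t)\le\tanh t\le t$ gives $t^2/(2+2t)\le\log\cosh t\le t^2/2$ for $t\ge0$. Take $t=|u_i|/2\le\Lambda$ and sum. □

## 4 Encoding Computation in JBLD Inequalities

We now attach to each Turing machine $M$ a linear inequality between JBLD values. It holds in all dimensions if $M$ runs forever, and it fails by a large factor if $M$ halts.

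### 4.1 Nonlocal Games

**Theorem 7** (MIP\* = RE [6])**.** *From a Turing machine $M$ one can compute finite sets $\mathcal Q$ and $\mathcal A$, with $|\mathcal A|\ge2$, and a set $\mathcal F\subseteq(\mathcal Q\times\mathcal A)^2$ with the following properties.*

*(i) If $M$ halts, there are real orthogonal projections $P_{xi}$ on a nonzero finite-dimensional space such that $\sum_{i\in\mathcal A}P_{xi}=I$ for all $x\in\mathcal Q$, and $P_{xi}P_{yj}=0$ for all $(x,i,y,j)\in\mathcal F$.*

*(ii) If $M$ does not halt, then all positive semidefinite matrices $E_{xi}$ with $\sum_iE_{xi}=I$, and all symmetric $W$ of the same size, satisfy*

$$\sum_{(x,i,y,j)\in\mathcal F}\operatorname{Tr}(WE_{xi}WE_{yj})\ge\tfrac12\|W\|_F^2.$$

Here $\mathcal Q$ and $\mathcal A$ are the questions and answers of the game constructed in [6]. The set $\mathcal F$ consists of the rejected outcomes for question pairs of positive probability. Part (i) is the perfect projective and consistent strategy of [6], restricted to the support of its state and written over the reals. Part (ii) is the bound $1/2$ on the entangled value, applied to the state with coefficient matrix $W/\|W\|_F$.

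We rewrite the game as a system of zero sums. The set $\mathcal V$ of variables consists of the pairs $(x,i)$, the elements of $\mathcal F$, and three symbols $o,\xi,\zeta$. The family $\mathcal L$ consists of the following lists:

- for each $x\in\mathcal Q$, all the pairs $(x,i)$ together with $|\mathcal A|-2$ copies of $o$;
- for each $\tau=(x,i,y,j)\in\mathcal F$, the list $((x,i),(y,j),\tau,o)$.

Sums over a list are taken with multiplicity.

Suppose $M$ halts. Put $U_o=I$, $U_{xi}=2P_{xi}-I$ and $U_\tau=I-2P_{xi}-2P_{yj}$. Tensor all of these with the $2\times2$ identity, and put

$$U_\xi=I\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad U_\zeta=I\otimes\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Every $U_v$ is symmetric with square $I$. Within each list, the matrices commute and sum to zero. The next lemma treats the other case.

**Lemma 8.** *From $M$ one can compute a positive integer $C_M$ such that the following holds if $M$ does not halt. Let $T_v$, $v\in\mathcal V$, be symmetric with $\|T_v\|\le1$, and put $T=T_o$. Suppose that for all $v\in\mathcal V$ and $\ell\in\mathcal L$,*

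$$\|T_v^2-T^2\|_F\le\delta,\qquad\|T_vT-TT_v\|_F\le\delta,\qquad\Big\|\sum_{u\in\ell}T_u\Big\|_F\le\delta.$$

*Then $\operatorname{Tr}T^{12}\le C_M\delta^2$.*

*Proof.* Write $A\approx B$ if $\|A-B\|_F\le C\delta$. Throughout, $C$ denotes a constant computable from $|\mathcal A|$ and $|\mathcal F|$. This relation is preserved by transposition and by multiplication by contractions.

Put $W=T^6$ and $B_v=(T_vT+TT_v)/2$. The hypotheses give $B_v^2\approx T^4$ and $B_v^3\approx T_vT^5$. Since $t^{3/2}$ is Lipschitz on $[0,1]$, (7) gives $(B_v^2)^{3/2}\approx W$.

Let $P_v$ be the spectral projection of $B_v$ for $[0,\infty)$, so that $P_o=I$. Then

$$(2P_v-I)W\approx(2P_v-I)(B_v^2)^{3/2}=B_v^3\approx T_vT^5.$$

As $B_v^3$ is symmetric, $P_vW\approx WP_v$. Put $\Sigma_x=\sum_iP_{xi}$. Summing the last display over each list gives

$$\Sigma_xW\approx W,\qquad(P_{xi}+P_{yj}+P_\tau)W\approx W. \tag{8}$$

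Let $G_x=\max(\Sigma_x,1)^{-1/2}$, by functional calculus, and let $N_x=I-G_x\Sigma_xG_x\succeq0$. Both $I-G_x$ and $N_x$ are functions of $\Sigma_x$ bounded in absolute value by $|t-1|$. So (8) implies $G_xW\approx W$ and $N_xW\approx0$.

Define $E_{xi}=G_xP_{xi}G_x$, and add $N_x$ to this matrix for one fixed answer $i$. These matrices are positive semidefinite and sum to $I$ over $i$. They satisfy

$$E_{xi}W\approx G_xP_{xi}W\approx G_xWP_{xi}\approx WP_{xi}\approx P_{xi}W.$$

Now take $\tau=(x,i,y,j)\in\mathcal F$. By (8), $W(P_{yj}+P_\tau)\approx(I-P_{xi})W$. Using first $WP_{xi}W\succeq0$ and then $P_{xi}(I-P_{xi})=0$, we get

$$\operatorname{Tr}(WP_{xi}WP_{yj})\le\operatorname{Tr}\big(WP_{xi}\,W(P_{yj}+P_\tau)\big)\le C\delta\|W\|_F.$$

Replacing the projections by $E_{xi}$ and $E_{yj}$ changes the left side by at most $C\delta\|W\|_F$. Theorem 7(ii) now yields $\frac12\|W\|_F^2\le C\delta\|W\|_F$. Since $\|W\|_F^2=\operatorname{Tr}T^{12}$, the lemma follows. □

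### 4.2 An Inequality with a Small Gap

**Theorem 9.** *From $M$ one can compute a finite set $V$ and weights $a,b:V^2\to\mathbb Z_{\ge0}$ with the following properties.*

*(i) If $M$ does not halt, every JBLD table $\varphi$ on $V$ satisfies $\sum a\varphi\le\sum b\varphi$.*

*(ii) If $M$ halts, there are symmetric matrices $H_v$ of some size $D$, with $\|H_v\|\le1/2$, such that the table $\psi(u,v)=\|H_u-H_v\|_{3/2}^{3/2}/D$ satisfies $\sum a\psi\ge1+\sum b\psi$.*

*Proof.* The set $V$ contains two labels $v,v^*$ for each $v\in\mathcal V$. It also contains the interior points of two chains from $o^*$ to $o$, with $R_1$ and $R_2$ steps. We choose these lengths below, and put $K_i=R_i9^{R_i}$ and $r=\sum_{\ell\in\mathcal L}|\ell|^2$.

Let $c_i$ be the sum of a table $\varphi$ over the steps of chain $i$. Define the following further linear forms in $\varphi$:

$$\begin{aligned}
Q(u,v)&=\varphi(u,v)+\varphi(u,v^*)+\varphi(u^*,v)+\varphi(u^*,v^*)-\varphi(u,u^*)-\varphi(v,v^*),\\
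\Delta&=\varphi(o,o^*),\qquad q=\sum_{v\in\mathcal V}Q(o,v),\qquad t_i=2c_i+\Delta/R_i,\\
\rho&=\sum_{\ell\in\mathcal L}\Big(\sum_{u,v\in\ell}\varphi(u,v^*)-\frac{|\ell|}2\sum_{v\in\ell}\varphi(v,v^*)\Big),\\
\mathcal E&=2\rho+(2+32rK_2^2)\,q+8r\,t_2 .
\end{aligned}$$

The required inequality is

$$Q(\xi,\zeta)\le48q+16\big(t_1+\Delta/R_1+K_1^5R_1^4C_M\,\mathcal E\big). \tag{9}$$

*Suppose that $M$ does not halt.* Let $\varphi$ be the JBLD table of matrices $X_v$. After a congruence we may assume $X_{o^*}=X_o^{-1}$: diagonalize these two matrices simultaneously and rescale the coordinates. Let $T_v$ be the Cayley transforms and put $T=T_o$, so that $T_{o^*}=-T$.

By Lemma 2, $0\le Q(o,v)\le q$ for every $v\in\mathcal V$, and

$$\begin{gathered}\|T_v+T_{v^*}\|_F^2\le8q,\qquad\|T_v^2-T^2\|_F^2+\|T_vT-TT_v\|_F^2\le2q,\\ \theta_K(T_v),\ \theta_K(T_{v^*})\le4q+2\theta_K(T).\end{gathered} \tag{10}$$

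Lemma 5 gives $\theta_{K_i}(T)\le t_i$. Apply Lemma 4 with $K=K_2$ to every list and use (10). This gives

$$\delta^2:=2q+\sum_{\ell\in\mathcal L}\Big\|\sum_{v\in\ell}T_v\Big\|_F^2\le2q+2\rho+2r(8K_2^2q+8q+4t_2)\le\mathcal E.$$

By Lemma 8, $\operatorname{Tr}T^{12}\le C_M\mathcal E$.

For $\varepsilon>0$ we have the scalar inequality $t^4\le\varepsilon t^2+\varepsilon^{-4}t^{12}$. Also $\operatorname{Tr}T^2\le\Delta$, by (5). Taking $\varepsilon=1/(K_1R_1)$, we obtain

$$\theta_1(T)\le\theta_{K_1}(T)+K_1\operatorname{Tr}T^4\le t_1+\Delta/R_1+K_1^5R_1^4C_M\,\mathcal E. \tag{11}$$

Finally, apply the upper bound of (5) to the four positive terms of $Q(\xi,\zeta)$, and the lower bound to its two negative terms. The Euclidean quadrilateral identity and (10) give

$$Q(\xi,\zeta)\le\tfrac12\|T_\xi+T_{\xi^*}-T_\zeta-T_{\zeta^*}\|_F^2+2\sum_{v\in\{\xi,\xi^*,\zeta,\zeta^*\}}\theta_1(T_v)\le48q+16\,\theta_1(T).$$

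Together with (11), this proves (9) for every choice of $R_1$ and $R_2$.

*Suppose that $M$ halts.* With the matrices $U_v$ of Section 4.1, put $H_v=U_v/2$ and $H_{v^*}=-U_v/2$. Along each chain use equally spaced multiples of $I$. We evaluate the linear forms at $\psi$.

If $U_u$ and $U_v$ commute, then $(U_u\pm U_v)/2$ has eigenvalues in $\{0,\pm1\}$. On such pairs $\psi$ equals the squared Frobenius distance divided by $D$. All pairs occurring in $\Delta$, $q$ and $\rho$ are of this kind. Expanding the squares, and using that each list sums to zero, gives $\Delta=1$ and $q=\rho=0$.

Next, $c_i=R_i^{-1/2}$, so $t_i\le3R_i^{-1/2}$. All singular values of $(U_\xi\pm U_\zeta)/2$ equal $2^{-1/2}$. Hence the left side of (9) is $4\cdot2^{-3/4}-2>1/3$, while the right side is at most

$$64R_1^{-1/2}+384\,rK_1^5R_1^4C_M\,R_2^{-1/2}.$$

Take $R_1=10^6$, and then take $R_2$ so that the second term is at most $1/10$. These choices are computable without knowing whether $M$ halts. The table $\psi$ then violates (9) by more than $1/10$. Multiplying (9) by $10R_1R_2$ and collecting terms by sign gives $a$ and $b$. □

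### 4.3 Amplifying the Gap

Schatten norms are multiplicative under tensor products, which is why Theorem 9(ii) is stated for them. We raise the gap to a power and then return to JBLD through Lemma 6.

**Theorem 10.** *From $M$ one can compute an integer $n_M$ and a rational $\gamma_M>0$. From $M$ and $n\ge n_M$ one can compute linear forms $A,B$, with nonnegative rational coefficients, on tables over $\{1,\dots,n\}$. They have the following properties.*

*(i) If $M$ does not halt, then $A(\varphi)\le B(\varphi)$ for every JBLD table $\varphi$.*

*(ii) If $M$ halts, there are $n$ distinct SPD matrices, with eigenvalues in $[(\log n)^{-11},(\log n)^{11}]$ and spread at most $(\log n)^4$, whose JBLD table satisfies*

$$A(\varphi)>0,\qquad A(\varphi)\ge\tfrac16(\log n)^{\gamma_M}B(\varphi).$$

*Proof.* Take $V,a,b$ from Theorem 9. Put $w=\max\{4,|V|,\sum(a+b)\}$, $n_M=3^{w^3}$ and $\gamma_M=1/(7w^2)$. Let $m\ge1$ be the largest integer with $3^{w^{3m}}\le n$. Then

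$$w^{3m}\le\log n\le w^{7m},\qquad e^{m/w}\ge(\log n)^{\gamma_M}. \tag{12}$$

*The forms.* Put $N=|V|^m$ and $L=w^{8m}$. In the lattice $\mathbb Z^N=(\mathbb Z^V)^{\otimes m}$, consider

$$\Omega=\{-1,\dots,L+2\}^N,\qquad\Omega_0=\{1,\dots,L\}^N,\qquad\partial=\{0,\dots,L+1\}^N\setminus\{2,\dots,L-1\}^N.$$

Since $|\Omega|\le w^{9mw^m}\le3^{w^{3m}}\le n$, we may identify $\Omega$ with a subset of $\{1,\dots,n\}$.

For $\pi=((u_1,v_1),\dots,(u_m,v_m))\in(V^2)^m$, let $z_\pi=\bigotimes_i(e_{v_i}-e_{u_i})$. Its entries lie in $\{0,\pm1\}$. Put $a_\pi=\prod_ia(u_i,v_i)$ and $b_\pi=\prod_ib(u_i,v_i)$. Define

$$\bar\varphi(\pi)=L^{-N}\sum_{x\in\Omega_0}\varphi(x,x+z_\pi),\qquad\varphi_\partial(\pi)=L^{-N}\sum_{x\in\partial}\varphi(x,x+z_\pi),$$

$$A(\varphi)=\sum_\pi a_\pi\bar\varphi(\pi),\qquad B(\varphi)=\sum_\pi b_\pi\bar\varphi(\pi)+mw^m\sum_\pi\varphi_\partial(\pi).$$

*Proof of (i).* Fix a position $i$ and all pairs of $\pi$ except the $i$th, which we call $(u,v)$. Let $y_u$ be the tensor obtained from $z_\pi$ by putting $e_u$ in position $i$. Then $y_v-y_u=z_\pi$.

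Apply Theorem 9(i) to the points $(x+y_u)_{u\in V}$ and average over $x\in\Omega_0$. The sets $\Omega_0+y_u$ and $\Omega_0$ differ only inside $\partial$. Therefore

$$\sum_{u,v}\big(a(u,v)-b(u,v)\big)\bar\varphi(\pi)\le w\sum_{u,v}\varphi_\partial(\pi).$$

Multiply by $\prod_{j<i}b(u_j,v_j)\prod_{j>i}a(u_j,v_j)$, which lies in $[0,w^{m-1}]$. Sum over the other pairs and over $i$. The left side telescopes to $\sum_\pi(a_\pi-b_\pi)\bar\varphi(\pi)$, which gives $A(\varphi)\le B(\varphi)$.

*Proof of (ii).* Take $H_v$, $D$ and $\psi$ from Theorem 9(ii), and put $\eta=w^{-2m}$. Let $\Pi_x$ be the $n\times n$ projection onto coordinate $x$. For $x\in\Omega$, define

$$\mathbf H_x=\Big(\sum_{v_1,\dots,v_m}x_{v_1\dots v_m}H_{v_1}\otimes\dots\otimes H_{v_m}\Big)\oplus\eta\,(\Pi_x\otimes I_{D^m}).$$

For labels outside $\Omega$, take the first summand to be zero. Put $\chi(x,y)=\|\mathbf H_x-\mathbf H_y\|_{3/2}^{3/2}/D^m$. By multiplicativity,

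$$0\le\chi(x,x+z_\pi)-\prod_i\psi(u_i,v_i)\le2\eta.$$

Let $A_0=\sum a\psi$. Since $\psi\le1$, we have $1\le A_0\le w$ and $\sum b\psi\le A_0-1\le e^{-1/w}A_0$. Also $|\partial|/L^N=(1+2/L)^N-(1-2/L)^N\le6w^{-7m}$, and there are at most $w^{2m}$ choices of $\pi$. Hence $A(\chi)\ge A_0^m\ge1$ and

$$B(\chi)\le e^{-m/w}A_0^m+2w^{-m}+18m\,w^{-4m}\le3e^{-m/w}A(\chi). \tag{13}$$

The last step holds because each of the two error terms is at most $2^{-m}$.

Let $\varphi_s$ be the JBLD table of the matrices $X(s\mathbf H_x)$, divided by $D^m$. Lemma 6 gives $\int_0^\infty\varphi_s\,s^{-5/2}ds=\kappa\chi$.

For pairs occurring in $A$, the difference $\mathbf H_x-\mathbf H_y$ has norm at most one and rank at most $3D^m$. Thus $A(\varphi_s)\le3w^m\log(1+s^2)\le3w^ms$. The range $s>s_1:=w^{6m}$ therefore contributes at most $6w^{-2m}\le\kappa A(\chi)/2$ to $\int A(\varphi_s)s^{-5/2}ds$. By (13),

$$\int_0^{s_1}A(\varphi_s)s^{-5/2}ds\ge\frac\kappa2A(\chi)\ge\frac{e^{m/w}}6\int_0^{s_1}B(\varphi_s)s^{-5/2}ds.$$

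So some $s\in(0,s_1]$ has $A(\varphi_s)\ge\frac16e^{m/w}B(\varphi_s)$, and (12) gives the stated gap. The matrices $X(s\mathbf H_x)$ are distinct and $A(\chi)>0$, so $A(\varphi_s)>0$.

It remains to bound the eigenvalues and the spread. We have $\|\mathbf H_x\|\le w^{9m}$, so $\|G(s\mathbf H_x)^{\pm1}\|\le w^{16m}$. All eigenvalues therefore lie in $[w^{-32m},w^{32m}]$.

For $x\ne y$, the matrix $\mathbf H_x-\mathbf H_y$ has at most $3D^m$ nonzero singular values. Each is at most $2w^{9m}$, and at least $2D^m$ of them equal $\eta$. Since $\log(1+ct)\le c\log(1+t)$ for $c\ge1$, any two nonzero JBLD values have ratio at most $6w^{22m}\le w^{24m}$. Both bounds now follow from (12). □

## 5 Limits of Dimension Reduction

### 5.1 Reduction under JBLD

Let $f$ be a computable function with positive integer values. Let $\beta$ be a computable nonincreasing function with positive rational values and limit zero, and put $\alpha(n)=(\log n)^{\beta(n)}$. For example, with $\beta(n)=1/\log^*n$ the distortion $\alpha(n)$ eventually exceeds every constant and every power of $\log\log n$.

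**Theorem 11** (Main theorem)**.** *For every sufficiently large $n$ there is a dataset of $n$ SPD matrices, with eigenvalues in $[(\log n)^{-11},(\log n)^{11}]$ and spread at most $(\log n)^4$, that has no JBLD reduction to size at most $f(n)$ with distortion $\alpha(n)$.*

*Proof.* Appending identity blocks does not change $J$, so it suffices to consider size exactly $f(n)$.

From a machine $M$ and an integer $j$, we can compute $n(M,j)\ge\max(j,n_M)$ such that

$$\alpha(n)^2<\tfrac16(\log n)^{\gamma_M}\qquad\text{for all }n\ge n(M,j). \tag{14}$$

It is enough to ensure that $\beta(n)\le\gamma_M/4$ and $(\log n)^{\gamma_M/2}>6$.

For a fixed matrix size, the validity of $A\le B$ is decidable. Indeed, clearing denominators and exponentiating turns it into a polynomial inequality in the matrix entries, to which Tarski's procedure [15] applies.

By Kleene's recursion theorem [16], a program may use its own description. There is thus a computable sequence of machines $M_1,M_2,\dots$ in which $M_j$ acts as follows.

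1. It computes $n_j=n(M_j,j)$ and $n_{j+1}=n(M_{j+1},j+1)$.
2. For each $n$ with $n_j\le n<n_{j+1}$, it computes the forms $A,B$ of Theorem 10 for $(M_j,n)$. It tests whether $A\le B$ holds for all lists of $n$ SPD matrices of size $f(n)$.
3. It halts if every test succeeds, and otherwise runs forever.

Steps 1 and 2 terminate, because they use only the descriptions of the machines. If $M_j$ did not halt, every test would succeed by Theorem 10(i), and $M_j$ would halt. Hence every $M_j$ halts, and all its tests succeed.

Given $n\ge n_1$, take the largest $j$ with $n_j\le n$. It exists because $n_j\ge j$, and it satisfies $n<n_{j+1}$. Let $\varphi$ be the table of the dataset given by Theorem 10(ii) for $(M_j,n)$. Suppose $\varphi'$ is the table of a reduction to size $f(n)$ with distortion $\alpha(n)$. The successful test, (2) and (14) give

$$\lambda A(\varphi)\le A(\varphi')\le B(\varphi')\le\alpha(n)^2\lambda B(\varphi)<\lambda A(\varphi),$$

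a contradiction. □

### 5.2 Reduction under AIRM

**Corollary 12.** *For every sufficiently large $n$ there is a dataset, with the eigenvalue and spread bounds of Theorem 11, that has no AIRM reduction of distortion $\alpha(n)$ to matrices of size at most $f(n)$ with eigenvalues in $[e^{-\alpha(n)},e^{\alpha(n)}]$.*

*Proof.* By Lemma 6(ii), such a reduction has squared JBLD distortion at most

$$\alpha(n)^2\,(1+\alpha(n))\,(1+11\log\log n).$$

For large $n$ this is at most $(\log n)^{2\beta'(n)}$, where $\beta'=2\beta+1/\log^*n$. Take the dataset of Theorem 11 for $\beta'$. □

### 5.3 Recognizing JBLD Tables

The least distortion with which a table can be realized under LERM is the value of a semidefinite program. For JBLD it cannot be approximated within any constant factor.

**Theorem 13** (Undecidability)**.**

*(i) No algorithm decides, given integers $c_{ij}$, whether $\prod_{i\le j}|X_i+X_j|^{c_{ij}}\ge1$ holds for all SPD matrices $X_1,\dots,X_n$ of every size.*

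*(ii) Fix an integer $\alpha\ge1$. No algorithm on integer tables $\varphi$ accepts whenever $\varphi$ is proportional to a JBLD table, and rejects whenever there is no $\lambda>0$ and no JBLD table $\varphi'$ with $\lambda\varphi\le\varphi'\le\alpha^2\lambda\varphi$.*

*Proof.* Given $M$, compute $n\ge n_M$ with $\frac16(\log n)^{\gamma_M}>2\alpha^2$, and take $A,B$ from Theorem 10. Then $A\le B$ holds in all sizes exactly when $M$ does not halt. Since

$$2J(X,Y)=\log\frac{|X+Y|^2}{|X+X|\,|Y+Y|},$$

this proves (i).

For (ii), list the finitely many integer tables $\varphi$ with off-diagonal entries in $[1,2n^9]$ and $A(\varphi)>\alpha^2B(\varphi)$. If $M$ does not halt, the algorithm must reject all of them, by Theorem 10(i).

If $M$ halts, rescale the table of Theorem 10(ii) to a table $\varphi_0$ with least off-diagonal entry $n$. Its largest entry is at most $n^9$. Off the diagonal, put $\varphi=\lceil\varphi_0\rceil+n-2$. Then $\varphi_0\le\varphi\le2\varphi_0$, so $\varphi$ is on the list.

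Let $\delta_S$ be the table that equals one on pairs separated by the set $S$ and zero on other pairs. With $g=\lceil\varphi_0\rceil-\varphi_0$, we have

$$\varphi=\varphi_0+\frac12\sum_{i<j}\Big(g(i,j)\big(\delta_{\{i\}}+\delta_{\{j\}}\big)+\big(1-g(i,j)\big)\delta_{\{i,j\}}\Big).$$

Every nonnegative multiple of $\delta_S$ is a JBLD table of $1\times1$ matrices. Taking direct sums shows that $\varphi$ is proportional to a JBLD table, so it must be accepted.

Thus $M$ runs forever exactly when all listed tables are rejected. This would make non-halting recursively enumerable, which is impossible. □

### 5.4 Summary of Results

| Measure | Distortion | Matrix size for $n$ points |
|---|---|---|
| LERM | any constant $>1$ | $O(\sqrt{\log n})$ suffices |
| KLDM | any constant $>1$ | $n$ suffices |
| JBLD | $O(\log n)$ | $O(\sqrt{\log n})$ suffices |
| JBLD | any constant, or $(\log n)^{\beta(n)}$ | **no computable bound** |
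| AIRM, with conditioning as in Corollary 12 | any constant, or $(\log n)^{\beta(n)}$ | **no computable bound** |

Table 1: Worst-case dimension reduction for the standard measures on covariances.

## 6 Conclusion

A finite table of JBLD values can force matrices of uncomputably large size, even when it only has to be reproduced up to a large factor. The examples have polylogarithmic condition numbers and spread. They are worst-case constructions of enormous dimension and say nothing about a particular image dataset. They show that a computable size guarantee for a JBLD reduction method must depend on the original dimension or on further structure in the data.

Two questions remain open. We have not removed the conditioning hypothesis from Corollary 12: AIRM has no linear regime, so Lemma 5 has no useful counterpart for it. We also do not know whether Theorem 11 holds at distortion $(\log n)^c$ for an absolute constant $c>0$. By Proposition 1, such a constant cannot exceed one.

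## References

[1] A. Cherian, S. Sra, A. Banerjee, and N. Papanikolopoulos, "Jensen-Bregman LogDet divergence for efficient similarity computations on positive definite tensors," University of Minnesota, Tech. Rep. TR 12-013, 2012.

[2] S. Sra, "Positive definite matrices and the S-divergence," *Proc. Amer. Math. Soc.*, vol. 144, 2016.

[3] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[4] M. Harandi, M. Salzmann, and R. Hartley, "From manifold to manifold: Geometry-aware dimensionality reduction for SPD matrices," *ECCV*, 2014.

[5] A. Davoudi, S. Shiry Ghidary, and K. Sadatnejad, "Dimensionality reduction based on distance preservation to local mean (DPLM) for SPD matrices and its application in BCI," arXiv:1608.00514, 2016.

[6] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383; see also *Commun. ACM*, vol. 64, no. 11, 2021.

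[7] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space," *Israel J. Math.*, vol. 52, 1985.

[8] B. Brinkman and M. Charikar, "On the impossibility of dimension reduction in $\ell_1$," *J. ACM*, vol. 52, 2005.

[9] K. Ball, "Isometric embedding in $\ell_p$-spaces," *European J. Combin.*, vol. 11, 1990.

[10] A. Naor, G. Pisier, and G. Schechtman, "Impossibility of dimension reduction in the nuclear norm," *SODA*, 2018.

[11] O. Regev and T. Vidick, "Bounds on dimension reduction in the nuclear norm," arXiv:1901.09480, 2019.

[12] I. Aharoni, B. Maurey, and B. S. Mityagin, "Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces," *Israel J. Math.*, vol. 52, 1985.

[13] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[14] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, vol. 37, 2009.

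[15] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[16] H. Rogers, *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
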